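# Tight Bounds for the Expected Risk of Linear Classifiers with Gaussian Moments: A Phase Transition for the Chernoff Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the worst-case risk of a linear classifier with Fisher ratio $F$, when the data are sub-Gaussian and their first $2k-1$ moments equal those of the dominating Gaussian. As $F\to\infty$, with $k$ depending arbitrarily on $F$, we determine this risk up to a factor $1+o(1)$, except in the window $|4k-F|=\mathcal O(F^{1/3})$, where we determine its order. The Chernoff bound $e^{-F/2}$ is asymptotically exact if and only if $\sqrt F-2\sqrt k\to\infty$. Thus, about $F/2$ Gaussian moments are needed to improve it by any constant factor. We give the profile of this transition explicitly. Before the critical window, a random offset halves the worst-case risk of the Fisher discriminant asymptotically, and no classifier does better.

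## 1 Introduction

Bounds on the risk of a linear classifier often depend on the data only through the Fisher ratio $F$, the squared mean of the margin divided by its variance. If nothing else is known, the worst-case risk is $1/(1+F)$ [15]. This fact underlies the minimax probability machine [11]. For data that are sub-Gaussian with variance proxy equal to the covariance, Honorio and Jaakkola [8] obtained the bound $e^{-F/2}$. For Gaussian data, the risk is smaller by a factor of about $\sqrt{2\pi F}$.

Theorem 5 of [8] asserts that $e^{-F/2}$ is attained. Under Definition 3 of that paper this cannot happen, because equality in Chernoff's argument forces the margin to be constant. It is then natural to ask whether the missing factor $\sqrt F$ can be recovered and, if not, how much closer to Gaussian the data must be.

Several lines of work bear on this question. The missing factor can be recovered for sums of bounded independent variables [19], and under comparison hypotheses stronger than a bound on the moment generating function [17]. Given only such a bound, conditional Jensen reduces the problem to two-point laws, as in [21], and their variance proxies are known [10]. This reduction does not preserve the variance. Laws whose variance equals their proxy are studied in [2, 3]. Given only moments, the sharp bounds are those of Chebyshev, Markov and Stieltjes [1, 9]. See [13] for the Gaussian case and [12] for a recent exact result under bounded kurtosis. We are not aware of a sharp result that combines sub-Gaussianity with a growing number of moments.

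We measure closeness to the Gaussian by the number $2k-1$ of matching moments, so that the setting of [8] is $k=2$. Let $s=\sqrt F-2\sqrt k$, and let $\Phi$ be the standard normal distribution function. As $F\to\infty$, we show that the worst-case risk divided by $e^{-F/2}$ behaves as follows.

| Range | Worst-case risk divided by $e^{-F/2}$ |
|---|---|
| $sF^{1/6}\to+\infty$ | asymptotic to $\Theta(s)=\min_u\Phi(u)e^{(u-s)^2/2}$ |
| $sF^{1/6}$ bounded | of order $F^{-1/6}$ |
| $sF^{1/6}\to-\infty$ | asymptotic to $\sqrt{\frac{2\pi}{4k-F}}\Big/\Big(1-e^{-2\pi\sqrt{F/(4k-F)}}\Big)$ |

The profile $\Theta$ rises from $0$ to $1$ on $(0,\infty)$. At risk level $\delta=e^{-F/2}$, the transition therefore occurs at $\log(1/\delta)$ moments and has width of order $\sqrt{\log(1/\delta)}$. Inside the transition, the two assumptions together give a strictly better bound than either one alone.

Our upper bound in the first range subtracts an interpolating polynomial from Chernoff's exponential. We evaluate it through the largest overlap of a Poisson family of random intervals. In the last range the upper bound is classical, and our contribution is that sub-Gaussian laws attain it asymptotically. All our examples come from laws with at most $k+1$ atoms.

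## 2 Preliminaries

A sample consists of features $\mathbf x\in\mathbb R^n$ and a label $y\in\{-1,+1\}$. With $\mathbf z=y\mathbf x$, the expected risk of a weight vector $\mathbf w$ is $\mathbb P[\mathbf w^{\rm T}\mathbf z\le0]$. Every law of $\mathbf z$ arises from a classification problem: take $y$ uniform and independent of $\mathbf z$, and set $\mathbf x=y\mathbf z$. We do not append a constant feature, since a $\pm1$ coordinate cannot have four Gaussian moments. Our upper bounds use only the law of the margin, so they also apply to classifiers with an offset.

For a vector $\boldsymbol\mu$ and a positive definite matrix $\boldsymbol\Sigma$, the Fisher ratio is

$$\mathcal F(\mathbf w|\boldsymbol\mu,\boldsymbol\Sigma)=\frac{(\mathbf w^{\rm T}\boldsymbol\mu)^2}{\mathbf w^{\rm T}\boldsymbol\Sigma\mathbf w}.$$

Let $G$ be standard normal, with density $\varphi$. For $k\ge1$, let $\mathcal S_k$ be the class of random variables $X$ such that

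$$\mathbb E[e^{\lambda X}]\le e^{\lambda^2/2}\quad(\lambda\in\mathbb R),\qquad \mathbb E[X^j]=\mathbb E[G^j]\quad(1\le j\le2k-1).$$

Put $T_k(t)=\sup_{X\in\mathcal S_k}\mathbb P[X\ge t]$. This is non-increasing in $k$.

**Definition 1.** *The family $\Omega_k(\boldsymbol\mu,\boldsymbol\Sigma)$ consists of the laws of $\mathbf z$ such that $\mathbf w^{\rm T}(\boldsymbol\mu-\mathbf z)/\sqrt{\mathbf w^{\rm T}\boldsymbol\Sigma\mathbf w}\in\mathcal S_k$ for all $\mathbf w\ne\mathbf 0$.*

If the variance equals the variance proxy, expanding at $\lambda=0$ shows that the third central moment vanishes. Hence $\Omega_2$ is exactly the sub-Gaussian class of [8]. As in that paper, the problem reduces to one dimension.

**Lemma 2.** *If $\mathbf w^{\rm T}\boldsymbol\mu>0$ and $t^2=\mathcal F(\mathbf w|\boldsymbol\mu,\boldsymbol\Sigma)$ with $t>0$, then*

$$\sup_{\mathcal Z\in\Omega_k(\boldsymbol\mu,\boldsymbol\Sigma)}\mathbb P_{\mathbf z\sim\mathcal Z}[\mathbf w^{\rm T}\mathbf z\le0]=T_k(t).$$

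*Proof.* The upper bound follows from the definition. Conversely, take $X\in\mathcal S_k$, an independent standard normal vector $\mathbf g$, and the unit vector $\mathbf e$ along $\boldsymbol\Sigma^{1/2}\mathbf w$. Set

$$\mathbf z=\boldsymbol\mu+\boldsymbol\Sigma^{1/2}\big(-X\mathbf e+(\mathbf I-\mathbf e\mathbf e^{\rm T})\mathbf g\big).\tag{1}$$

Every standardized projection has the law of $\alpha X+\beta G$, with independent terms and $\alpha^2+\beta^2=1$. It therefore lies in $\mathcal S_k$. The risk of $\mathbf w$ is $\mathbb P[X\ge t]$. □

We need some standard facts on orthogonal polynomials [1]. The orthonormal Hermite polynomials satisfy $xh_j=\sqrt{j+1}\,h_{j+1}+\sqrt j\,h_{j-1}$ and $h_j'=\sqrt j\,h_{j-1}$. The Christoffel–Darboux formula gives

$$K(x)\equiv\sum_{j<k}h_j(x)^2=\sqrt k\,(h_k'h_{k-1}-h_kh_{k-1}')=k(h_k^2+h_{k-1}^2)-\sqrt k\,x\,h_kh_{k-1}.\tag{2}$$

Let $\mathbf J$ be the symmetric tridiagonal matrix indexed by $0,1,\dots$, with zero diagonal and $J_{j-1,j}=\sqrt j$. Then $(\mathbf J^l)_{ij}=\mathbb E[G^lh_i(G)h_j(G)]$. The eigenvalues of its leading $k\times k$ block $\mathbf J_k$ are the zeros $x_1<\dots<x_k$ of $h_k$. The Gauss–Hermite variable $G_k$ equals $x_i$ with probability $1/K(x_i)$, and its moments are $(\mathbf J_k^l)_{00}$.

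Entries of matrix powers are weighted sums over paths. Here all weights are non-negative, and a closed path from $0$ needs $2k$ steps to visit $k$. This gives the known fact that $G_k\in\mathcal S_k$ (see also [20]). We denote its slack by

$$R(\lambda)=e^{\lambda^2/2}-\mathbb E[e^{\lambda G_k}]\ge0.$$

Our examples spend this slack on an atom at $t$. Prescribing a node by altering the last entries of a Jacobi matrix is a classical device [6].

**Lemma 3.** *Let $h_k(t)\neq0$, $a>0$ and $b=t/\sqrt k-a\,h_{k-1}(t)/h_k(t)$. Extend $\mathbf J_k$ to a symmetric tridiagonal matrix $\mathbf J'$ of size $k+1$, with $J'_{k-1,k}=\sqrt{ak}$ and $J'_{kk}=b\sqrt k$. Let $X_a$ follow the spectral measure of $\mathbf J'$ at index $0$. Then $X_a$ has $k+1$ atoms, which are strictly interlaced by $x_1,\dots,x_k$. Its first $2k-1$ moments are Gaussian, and*

$$\mathbb E[X_a^{2k}]=\mathbb E[G^{2k}]+(a-1)k!,\qquad p(a)\equiv\mathbb P[X_a=t]=\frac1{K(t)+h_k(t)^2/a}.\tag{3}$$

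*Proof.* Strict interlacing holds for all Jacobi matrices. The moments of $X_a$ are $(\mathbf J'^l)_{00}$. The only closed path of length at most $2k$ that visits $k$ has weight $a\,k!$ in $\mathbf J'$ and $k!$ in $\mathbf J$. Finally, $(h_0(t),\dots,h_{k-1}(t),h_k(t)/\sqrt a)$ is an eigenvector with eigenvalue $t$, and normalizing it gives $p(a)$. □

## 3 Bounds for the Expected Risk

Limits are taken along arbitrary sequences $(t,k)$ with $t=\sqrt F\to\infty$. We write $f\sim g$ if $f/g\to1$, and $f\asymp g$ if $f/g$ stays between two positive constants. For $s>0$, define

$$\psi_s(u)=\Phi(u)e^{(u-s)^2/2},\qquad\Theta(s)=\min_{u\in\mathbb R}\psi_s(u).$$

**Theorem 4.** *Let $t\to\infty$, $k\ge1$ and $s=t-2\sqrt k$.*

*(i) If $st^{1/3}\to+\infty$, then $T_k(t)\sim\Theta(s)\,e^{-t^2/2}$.*

*(ii) If $st^{1/3}\to-\infty$, then*

$$T_k(t)\sim\frac{\ell\,\varphi(t)}{1-e^{-t\ell}},\qquad\text{where }\ \ell=\frac{2\pi}{\sqrt{4k-t^2}}.$$

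*(iii) If $st^{1/3}$ stays bounded, then $T_k(t)\asymp t^{-1/3}e^{-t^2/2}$.*

In each of the first two cases, we give the upper bound and then the matching example. The third case follows from them.

### 3.1 Few Gaussian Moments

We begin with a refinement of the Chernoff bound that holds for every $t>x_k$. Let $E_1,E_2,\dots$ be independent standard exponential variables, and set

$$W=\sum_{i=1}^k\frac{E_i+E_{k+i}}{t-x_i}.$$

**Theorem 5.** *For all $t>x_k$ and $\lambda>0$,*

$$T_k(t)\le\frac{R(\lambda)\,e^{-\lambda t}}{\mathbb P[W\le\lambda]}.\tag{4}$$

*Proof.* Write $e_\lambda[\,\cdots]$ for the divided differences of $x\mapsto e^{\lambda x}$. The Hermite–Genocchi formula reads

$$e_\lambda[z_1,\dots,z_{2k},x]=\int_{\tau_i\ge0,\ \sum\tau_i\le\lambda}\exp\Big(\sum_i\tau_iz_i+\big(\lambda-\sum_i\tau_i\big)x\Big)\,d\boldsymbol\tau.\tag{5}$$

For $x>\max_iz_i$, it follows that

$$e_\lambda[z_1,\dots,z_{2k},x]\prod_i(x-z_i)=e^{\lambda x}\,\mathbb P\Big[\sum_i\frac{E_i}{x-z_i}\le\lambda\Big].\tag{6}$$

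Let $q$ be the polynomial of degree at most $2k-1$ that matches $e^{\lambda x}$ and its derivative at $x_1,\dots,x_k$. The remainder is

$$r(x)\equiv e^{\lambda x}-q(x)=e_\lambda[x_1,x_1,\dots,x_k,x_k,x]\prod_{i=1}^k(x-x_i)^2.$$

By eq.(5), $r\ge0$. On $[x_k,\infty)$ both factors are non-negative, increasing and convex, and hence so is $r$. By eq.(6), $r(t)=e^{\lambda t}\,\mathbb P[W\le\lambda]$.

For $X\in\mathcal S_k$ we have $\mathbb E[q(X)]=\mathbb E[q(G_k)]=\mathbb E[e^{\lambda G_k}]$. Thus $\mathbb E[r(X)]\le R(\lambda)$, and Markov's inequality gives eq.(4). □

To evaluate this bound, we need the slack with small relative error, even where it is a tiny fraction of $e^{\lambda^2/2}$. The following lemma is proved in Appendix A.

**Lemma 6.** *Let $\lambda\to\infty$ and $u=\lambda-2\sqrt k$. If $\max(-u,0)=o(\lambda^{1/3})$, then $R(\lambda)\sim\Phi(u)e^{\lambda^2/2}$.*

We now optimize over $\lambda$.

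**Lemma 7.** *Suppose $st^{1/3}\to+\infty$. Let $v=5/\min(s,1)$, $I=[t-v,t+2]$ and $p^*=\min_{\lambda\in I}R(\lambda)e^{-\lambda t}$. Then:*

*(a) $p^*\sim\Theta(s)e^{-t^2/2}$;*

*(b) eventually, $R(\lambda)e^{-\lambda t}\ge2p^*$ at both endpoints of $I$;*

*(c) $\mathbb P[W\le t-v]\to1$.*

*Proof.* Since $v=o(t^{1/3})$, Lemma 6 gives

$$R(\lambda)e^{-\lambda t}\sim e^{-t^2/2}\,\psi_s(\lambda-2\sqrt k)\quad\text{uniformly on }I.$$

The argument of $\psi_s$ ranges over $[s-v,s+2]$. The function $\psi_s$ is log-convex, because $\Phi(u)e^{u^2/2}=\int_0^\infty e^{ux}\varphi(x)\,dx$. We use Mills' inequalities, $\frac{x}{1+x^2}\varphi(x)\le\Phi(-x)\le\frac1x\varphi(x)$ for $x>0$.

- For all $s>0$, $\psi_s(s+2)\ge\Phi(2)e^2>7$.
- For $s\ge1$, $\psi_s(s)\le1$ and $\psi_s(s-v)\ge\Phi(-4)e^{25/2}>7$.
- For $s<1$, $\psi_s(-1/s)\le se^{3/2}/\sqrt{2\pi}<2s$ and $\psi_s(s-v)\ge\frac{16}{17}\cdot\frac s5\,e^{9/2}/\sqrt{2\pi}>6s$.

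Thus both endpoint values exceed three times some interior value. By convexity, the global minimum of $\psi_s$ is attained inside the interval. This proves (a) and (b).

For (c), let $H_j=\sqrt{j!}\,h_j$, so that $H_{j+1}=xH_j-jH_{j-1}$ and $H_j'=jH_{j-1}$. Fix $x\ge2\sqrt k$ and put $z=(x+\sqrt{x^2-4k})/2$, which satisfies $x-k/z=z$. By induction, $H_j(x)/H_{j-1}(x)\ge z$ for $1\le j\le k$. Hence $x_k<2\sqrt k$, and

$$2h_j'(x)/h_j(x)\le2k/z=x-\sqrt{x^2-4k}\qquad(j\le k).\tag{7}$$

The function $\sqrt{x^2-4k}$ is concave, and $t^2-4k\ge st$. Therefore

$$\mathbb E[e^{sW}]=\Big(\frac{h_k(t)}{h_k(2\sqrt k)}\Big)^2\le\exp\big(st-\tfrac12s\sqrt{st}\big).$$

Consequently $\mathbb P[W>t-v]\le\exp\big(5\max(1,s)-\tfrac12s^{3/2}t^{1/2}\big)\to0$. □

Theorem 5 and Lemma 7 give $T_k(t)\le(1+o(1))p^*$. For the matching example, the sub-Gaussian inequality has to be verified on the whole real line. A count of zeros, in the style of Chebyshev systems [9], reduces this to the interval $I$.

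**Theorem 8.** *Suppose $st^{1/3}\to+\infty$. Eventually, there is $X\in\mathcal S_k$ with $k+1$ atoms and $\mathbb P[X=t]=p^*$.*

*Proof.* Go far enough along the sequence that $t-v>0$, Lemma 7(b) holds and $\mathbb P[W\le t-v]>1/2$. We claim that

$$p(a)\le p^*\quad\Longrightarrow\quad X_a\in\mathcal S_k.\tag{8}$$

First, we compute $B(\lambda)=\mathbb E[e^{\lambda X_a}]-\mathbb E[e^{\lambda G_k}]$. By interlacing, the atoms of $X_a$ are $t$ and points $y_i<x_i$ for $i=1,\dots,k$. Denote the $2k$ points $x_i,y_i$ by $z_1,\dots,z_{2k}$. The difference of the two laws is supported on $2k+1$ points and annihilates all polynomials of degree below $2k$. It is therefore a multiple of the divided difference at those points. Comparing the masses at $t$ gives

$$B(\lambda)=p(a)\,e_\lambda[z_1,\dots,z_{2k},t]\prod_i(t-z_i)\qquad(\lambda\in\mathbb R).$$

By the mean value theorem for divided differences, $B(\lambda)/\lambda^{2k}$ extends to a positive analytic function on $\mathbb R$. As $R$ vanishes to order $2k$ at zero, $\rho=R/B$ is analytic on $\mathbb R$. To prove eq.(8), it suffices to show that $\rho\ge1$.

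Second, we find a local minimum of $\rho$. For $\lambda>0$, eq.(6) gives

$$\rho(\lambda)=\frac{R(\lambda)e^{-\lambda t}}{p(a)\,\mathbb P[W'\le\lambda]},\qquad W'=\sum_{i=1}^k\Big(\frac{E_i}{t-x_i}+\frac{E_{k+i}}{t-y_i}\Big)\le W.$$

On $I$, the probability lies in $(1/2,1]$, so $\rho\ge p^*/p(a)\ge1$ there. Moreover, $\rho\ge2p^*/p(a)$ at the endpoints, while $\rho<2p^*/p(a)$ at a point attaining $p^*$. Hence $\rho$ has a local minimum $\lambda_0$ with value $c\ge1$.

Third, we show that this minimum is global. Consider

$$\Psi(\lambda)=B(\lambda)(\rho(\lambda)-c)=\mathbb E[e^{\lambda G}]+(c-1)\mathbb E[e^{\lambda G_k}]-c\,\mathbb E[e^{\lambda X_a}].$$

Suppose that $\Psi$ has $2k+3$ real zeros, counted with multiplicity. Then the functional

$$f\mapsto\mathbb E[f(G)]+(c-1)\mathbb E[f(G_k)]-c\,\mathbb E[f(X_a)]$$

vanishes on the span of the functions $x^ie^{\lambda_jx}$ with $0\le i<m_j$, where the $\lambda_j$ are distinct and $\sum_jm_j=2k+3$. By Rolle's theorem, a nonzero member of this span has at most $2k+2$ real zeros, counted with multiplicity. Choose a nonzero member that vanishes doubly at the $k+1$ atoms of $X_a$. It has no further zeros, so it does not change sign. Since $c\ge1$, the functional is nonzero on it, a contradiction.

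Thus $\Psi$ has at most $2k+2$ real zeros, and $B$ accounts for $2k$ of them. The only zero of $\rho-c$ is then the double zero at $\lambda_0$. Hence $\rho\ge c\ge1$ everywhere, which proves eq.(8).

Finally, $X_2\notin\mathcal S_k$, because by eq.(3) its first non-Gaussian moment has even order and is too large. By eq.(8), $p(2)>p^*$. Since $p$ is continuous and $p(0^+)=0$, some $a$ has $p(a)=p^*$. □

This proves Theorem 4(i).

For $s$ tending to a positive constant, neither assumption alone gives this bound. Sub-Gaussianity alone allows $T_1(t)\sim e^{-t^2/2}$. The moments alone allow any mass below $1/K(t)$ at $t$, by eq.(3). By eq.(7), each density $h_j^2\varphi$ decreases beyond $2\sqrt k$, so it is at most $2/s$ at $t-s/2$. A second use of eq.(7) gives $K(t)\varphi(t)\le(2k/s)e^{-s\sqrt{st}/4}\to0$. Hence $1/K(t)$ is much larger than $e^{-t^2/2}$.

### 3.2 Many Gaussian Moments

Let $Z_t$ be the set of zeros of $x\mapsto h_k(x)h_{k-1}(t)-h_{k-1}(x)h_k(t)$. These zeros are real and include $t$. The Chebyshev–Markov–Stieltjes inequalities [1, Chapter 2] state the following. If the first $2k-2$ moments of $X$ are Gaussian and $z\in Z_t$, then

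$$\sum_{x\in Z_t,\ x>z}\frac1{K(x)}\le\mathbb P[X>z]\le\mathbb P[X\ge z]\le\sum_{x\in Z_t,\ x\ge z}\frac1{K(x)}.\tag{9}$$

Let $U_k(t)$ be the right-hand side at $z=t$, so that $T_k(t)\le U_k(t)$. We evaluate this classical bound in Appendix B.

**Lemma 9.** *If $st^{1/3}\to-\infty$, then $\sqrt k/(4k-t^2)^{3/2}\to0$ and $U_k(t)\sim\ell\varphi(t)/(1-e^{-t\ell})$.*

The classical extremal laws need not be sub-Gaussian, because their first unmatched moment typically has odd order. We use the following criterion to find a replacement.

**Lemma 10.** *In Lemma 3, if $|b|+a+14a^2\le2$, then $X_a\in\mathcal S_k$.*

*Proof.* Replacing $b$ and $\lambda$ by their absolute values can only increase $(e^{\lambda\mathbf J'})_{00}$. So assume $b,\lambda\ge0$. Define

$$f(\tau)=(e^{\tau\mathbf J_k})_{0,k-1},\qquad g(\tau)=(e^{\tau\mathbf J'})_{kk},\qquad g_\infty(\tau)=\mathbb E[h_k(G)^2e^{\tau G}].$$

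Split each closed path that visits $k$ at its first and last visits. With convolution on $[0,\infty)$, this gives

$$(e^{\lambda\mathbf J'})_{00}-\mathbb E[e^{\lambda G_k}]=ak\,(f*g*f)(\lambda),\qquad R(\lambda)=k\,(f*g_\infty*f)(\lambda).$$

Since $f\ge0$, it suffices to prove that for $\tau\ge0$,

$$a\,g(\tau)\le\frac1\pi\int_0^\pi e^{2\sqrt k\,\tau\cos\theta}\,d\theta=\sum_{j\ge0}\frac{k^j\tau^{2j}}{j!^2}\le g_\infty(\tau).\tag{10}$$

For the right inequality, recall that $g_\infty(\tau)=e^{\tau^2/2}L_k(-\tau^2)$, where $L_k$ is the Laguerre polynomial. Laguerre's equation becomes $g_\infty''+g_\infty'/\tau=(4k+2+\tau^2)g_\infty$. The coefficients $c_j$ of $\tau^{2j}$ thus satisfy $c_{-1}=0$, $c_0=1$ and $4j^2c_j=(4k+2)c_{j-1}+c_{j-2}$. Hence $c_j\ge k^j/j!^2$.

For the left inequality, read the indices of $\mathbf J'$ downward from $k$. Then $\mathbf J'/\sqrt k$ is entrywise at most the infinite Jacobi matrix with diagonal $(b,0,0,\dots)$ and off-diagonal $(\sqrt a,1,1,\dots)$. If $\nu$ is the spectral measure of the latter at its first index, then $g(\tau)\le\int e^{\sqrt k\tau x}d\nu(x)$. A Schur complement gives

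$$\int\frac{d\nu(x)}{\xi+1/\xi-x}=\frac1{1/\xi-b+(1-a)\xi}\qquad(0<|\xi|<1).$$

Since $0<a<1$ and $0\le b<2-a$, the denominator has no zero on $[-1,1]$ or on the unit circle. So $\nu$ is absolutely continuous and supported on $[-2,2]$. By Stieltjes inversion, in the variable $x=2\cos\theta$,

$$a\,d\nu=\frac2\pi\cdot\frac{a^2\sin^2\theta}{((2-a)\cos\theta-b)^2+a^2\sin^2\theta}\,d\theta.$$

For $\theta\le\pi a$, we have

$$(2-a)\cos\theta-b\ge14a^2-\theta^2\ge\pi a^2\ge a\sin\theta,$$

so this density is at most $1/\pi$. The total mass of $a\nu$ is $a$. Therefore $a\nu$ gives mass at most $\theta/\pi$ to the angles in $[0,\theta]$, for every $\theta\le\pi$. The integrand in eq.(10) is positive and non-increasing in $\theta$, and the left inequality follows. □

The next theorem shows that, past the critical window, sub-Gaussianity adds almost nothing to the moments.

**Theorem 11.** *For all $k\ge1$ and $0<t<2\sqrt k$,*

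$$\Big(1-\frac{40\sqrt k}{(4k-t^2)^{3/2}}\Big)U_k(t)\le T_k(t)\le U_k(t).$$

*Proof.* If $h_k(t)=0$, then $G_k$ attains $U_k(t)$. Otherwise, write $t=2\sqrt k\cos\theta$ with $0<\theta<\pi/2$, and define $\gamma$ by $h_{k-1}(t)/h_k(t)=\cos\theta+\gamma\sin\theta$. By eq.(2),

$$K(t)=k\,h_k(t)^2(1+\gamma^2)\sin^2\theta.$$

Choose $a=\sin\theta/(5\sqrt{1+\gamma^2})$. Then $b=(2-a)\cos\theta-a\gamma\sin\theta$, and

$$\begin{aligned}|b|+a+14a^2&\le2-(2-a)(1-\cos\theta)+a|\gamma|\sin\theta+14a^2\\&\le2-\Big(\frac9{10}-\frac15-\frac{14}{25}\Big)\sin^2\theta\le2.\end{aligned}$$

By Lemma 10, $X_a\in\mathcal S_k$. Furthermore,

$$\frac{h_k(t)^2}{aK(t)}\le\frac5{k\sin^3\theta}=\frac{40\sqrt k}{(4k-t^2)^{3/2}}\equiv\varepsilon,$$

so $p(a)\ge(1-\varepsilon)/K(t)$. By eq.(9), $\mathbb P[X_a>t]\ge U_k(t)-1/K(t)$. Adding the two bounds and using $1/K(t)\le U_k(t)$ completes the proof. □

Together with Lemma 9, this proves Theorem 4(ii).

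### 3.3 The Critical Window

*Proof of Theorem 4(iii).* Suppose $|s|t^{1/3}\le C_0$. Parts (i) and (ii) hold along every admissible sequence. Hence there is $C>C_0$ such that, for all large $t$, their formulas are accurate within a factor of two whenever $|t-2\sqrt k|\,t^{1/3}\ge C$.

Near $t$, consecutive values of $2\sqrt k$ differ by $\mathcal O(1/t)$. We can therefore choose $k_-<k<k_+$ with $|t-2\sqrt{k_\pm}|\,t^{1/3}\in[C,C+1]$. The proof of Lemma 7 gives $\Theta(s)<2s$ for $s<1$, so $T_{k_-}(t)=\mathcal O(t^{-1/3}e^{-t^2/2})$. For $k_+$, we have $\ell\asymp t^{-1/3}$ and $T_{k_+}(t)\ge\ell\varphi(t)/2$. Since $T_{k_+}\le T_k\le T_{k_-}$, the claim follows. □

We can now say how many moments each kind of improvement requires.

**Corollary 12.** *Let $F=t^2\to\infty$. The worst-case risk $T_k(t)$ is:*

*(a) asymptotic to $e^{-F/2}$ if and only if $\sqrt F-2\sqrt k\to+\infty$;*

*(b) $o(e^{-F/2})$ if and only if $\limsup(\sqrt F-2\sqrt k)\le0$;*

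*(c) within a constant factor of the Gaussian risk $\Phi(-\sqrt F)$ if and only if $\liminf4k/F>1$;*

*(d) asymptotic to the Gaussian risk if and only if $k/F\to\infty$.*

*Proof.* The function $\Theta(s)=\min_x\Phi(x+s)e^{x^2/2}$ is positive, non-decreasing and at most $\Phi(s)$. For $s\ge1$, the location of the minimizer in Lemma 7 gives $\Theta(s)\ge\Phi(s-5)$. As $s\downarrow0$, Mills' inequalities give $\psi_s(-x/s)/s\to e^x/(x\sqrt{2\pi})$ for $x>0$. By convexity, $\Theta(s)\sim es/\sqrt{2\pi}$.

Every sequence has a subsequence in one of the three cases of Theorem 4. In cases (ii) and (iii), $T_k(t)e^{t^2/2}\to0$, which gives (a) and (b). In cases (i) and (iii), $T_k(t)/\Phi(-t)\to\infty$. In case (ii), this ratio is asymptotic to $t\ell/(1-e^{-t\ell})$, with $t\ell=2\pi/\sqrt{4k/F-1}$. This gives (c) and (d). □

## 4 Bounds for Gibbs Classifiers and Learnt Classifiers

So far the classifier was deterministic and fixed in advance. In the range of Theorem 4(i), randomization gains a factor of two, and training data gain nothing further. A randomized rule of the form used below, with a square in place of $r$, appears in [18].

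**Theorem 13.** *Let $t^2=\boldsymbol\mu^{\rm T}\boldsymbol\Sigma^{-1}\boldsymbol\mu\to\infty$ and $s=t-2\sqrt k$, with $st^{1/3}\to+\infty$. The dimension is arbitrary.*

*(a) There is a Gibbs linear classifier, depending only on $(\boldsymbol\mu,\boldsymbol\Sigma,k)$, whose risk is at most $(\frac12+o(1))\Theta(s)e^{-t^2/2}$ whenever the law of $y\mathbf x$ is in $\Omega_k(\boldsymbol\mu,\boldsymbol\Sigma)$.*

*(b) There is such a law of $(\mathbf x,y)$ under which every classifier has risk at least $(\frac12-o(1))\Theta(s)e^{-t^2/2}$. The classifier may be nonlinear, randomized, and learnt from any number of independent samples.*

*Proof.* Let $\mathbf w=\boldsymbol\Sigma^{-1}\boldsymbol\mu$ and $\zeta=\mathbf w^{\rm T}\mathbf x/t$, so that $X=t-y\zeta\in\mathcal S_k$.

For (a), take $r$ from Theorem 5, with $\lambda$ attaining $p^*$. Let $r_+$ equal $r$ on $[x_k,\infty)$ and zero elsewhere. It is convex and non-decreasing. Hence

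$$\zeta\mapsto\frac{r_+(t+\zeta)}{r_+(t+\zeta)+r_+(t-\zeta)}$$

is a continuous distribution function. Draw an offset from it, and predict $+1$ when $\zeta$ exceeds the offset. Given $(\mathbf x,y)$, the probability of a mistake is

$$\frac{r_+(X)}{r_+(t+\zeta)+r_+(t-\zeta)}\le\frac{r(X)}{2r(t)}.$$

The risk is thus at most $R(\lambda)/(2r(t))\sim p^*/2$.

For (b), use eq.(1) with $X$ from Theorem 8, an independent uniform label $y$, and $\mathbf x=y\mathbf z$. On the event $X=t$, we have $\mathbf z=\boldsymbol\Sigma^{1/2}(\mathbf I-\mathbf e\mathbf e^{\rm T})\mathbf g$, which is symmetric. Conditionally on this event, $y$ is uniform and independent of $\mathbf x$ and of the training data. Every classifier therefore has risk at least $p^*/2$. Lemma 7(a) completes both parts. □

## 5 Concluding Remarks

Some questions remain open. In the window $|4k-F|=\mathcal O(F^{1/3})$, we found the order of the risk but not its constant, which we expect to involve the Airy function. It would also be useful to have explicit error terms in Theorem 4(i), and to extend Theorem 13 to all $k$. Finally, the interpolation bound and the count of zeros use little that is specific to the Gaussian. They may lead to similar transitions for the Poisson and Gamma envelopes behind Bennett's and Bernstein's inequalities.

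## A Proof of Lemma 6

We first express the slack as a probability. Take a Poisson process of unit intensity on $\{0<\sigma<\tau<\lambda\}$, and view each point as an interval $[\sigma,\tau)$. Let $N(\tau)$ count the intervals that contain $\tau$, and let $N^*=\max_\tau N(\tau)$. We claim that

$$R(\lambda)=e^{\lambda^2/2}\,\mathbb P[N^*\ge k].\tag{11}$$

We use the correspondence between weighted paths and matchings [5]. The moment $\mathbb E[G_k^{2j}]$ counts closed paths of length $2j$ from $0$ in $\{0,\dots,k-1\}$, where each step down from level $i$ has weight $i$. Read a step up as opening a pair, and a step down as closing one of the $i$ open pairs. The moment then counts the perfect matchings of $2j$ ordered points in which fewer than $k$ pairs are ever open.

Given that there are $j$ random intervals, their endpoints form a uniform matching among the $(2j)!/(2^jj!)$ possible ones. Hence

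$$\mathbb P[N^*<k]=\sum_je^{-\lambda^2/2}\frac{(\lambda^2/2)^j}{j!}\cdot\frac{2^jj!}{(2j)!}\,\mathbb E[G_k^{2j}]=e^{-\lambda^2/2}\,\mathbb E[e^{\lambda G_k}],$$

which is eq.(11). Maxima of this kind are studied in [4, 14]. We need a tail estimate with small relative error, which we prove directly.

Let $L=\lambda/2$. Then $N(L)$ is Poisson with mean $L^2$. Cramér's moderate deviation theorem [16, Chapter VIII] gives

$$\mathbb P[N(L)\ge L^2+xL]\sim\Phi(-x)\qquad\text{when }\max(x,0)=o(L^{1/3}).\tag{12}$$

(Non-integer means follow by comparison with the two neighbouring integers.) We have $k=L^2+xL$ with $x=-u+u^2/(4L)$.

If $u\to+\infty$, then $u<2L$ gives $x\le-u/2$. So $\mathbb P[N^*\ge k]\ge\mathbb P[N(L)\ge k]\to1$, as required. Passing to subsequences, we may now assume $|u|=o(L^{1/3})$. Put

$$\beta=1+|x|,\qquad\eta=(L^{1/3}/\beta)^{1/2}\to\infty,\qquad\Delta=\eta L^{2/3}.$$

Then $\beta\Delta/L\to0$. Eventually, also $\Delta\ge2\beta^2$ and $k\le2L^2$.

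The process $N$ is a birth and death process. At time $\tau$, intervals open at rate $\lambda-\tau$, and each open interval closes at rate $1/(\lambda-\tau)$. Suppose that $N$ first reaches $k$ at time $L-d$, with $0\le d\le L$. By the strong Markov property, $N(L)$ is then the sum of independent $\mathrm{Binomial}(k,L/(L+d))$ and $\mathrm{Poisson}(dL)$ variables. Its conditional variance is at most $3dL$, and its conditional mean is

$$k+\frac{dL(d-x)}{L+d}\ge k+\frac{d^2}2-\beta d\ge k+\frac{d^2}4-\beta^2.$$

By Chebyshev's inequality, the conditional probability that $N(L)<k-\Delta$ is at most

$$\frac{3dL}{(\Delta/2+d^2/4)^2}\le\frac{6L}{(\Delta/2)^{3/2}}\le17\eta^{-3/2}.$$

By reflection about $L$, the same bound holds conditionally on reaching $k$ in $[L,2L]$. Therefore

$$\mathbb P[N(L)\ge k]\le\mathbb P[N^*\ge k]\le\mathbb P[N(L)\ge k-\Delta]+34\eta^{-3/2}\,\mathbb P[N^*\ge k].$$

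Recall that $\Phi(u+\varepsilon)\sim\Phi(u)$ whenever $\varepsilon(1+|u|)\to0$. Since $|u|^3/L\to0$ and $\beta\Delta/L\to0$, eq.(12) shows that both Poisson probabilities are asymptotic to $\Phi(u)$. The lemma follows from eq.(11). □

## B Proof of Lemma 9

Let $D=4k-t^2$. Since $D\ge2|s|\sqrt k$ and $t<2\sqrt k$, we have $D/k^{1/3}\ge|s|t^{1/3}\to\infty$. This is the first claim, and it implies $\ell\to0$.

We use the following estimate of the GUE density [7], stated in our normalization. There are absolute constants $C_1,C_2$ such that

$$\Big|K(x)\varphi(x)-\frac{\sqrt{4k-x^2}}{2\pi}\Big|\le\frac{C_1\sqrt k}{4k-x^2}\qquad\text{whenever }4k-x^2\ge C_2k^{1/3}.\tag{13}$$

To locate the points of $Z_t$, fix $\theta\in(0,\pi/2)$ with $t=2\sqrt k\cos\theta$. Let $\alpha(x)$ be a continuous argument, and $Q(x)>0$ the squared modulus, of

$$h_k(x)\sin\theta+i\big(h_k(x)\cos\theta-h_{k-1}(x)\big).$$

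Then $x\in Z_t$ if and only if $\alpha(x)-\alpha(t)\in\pi\mathbb Z$. By eq.(2),

$$\alpha'=\frac{K\sin\theta}{\sqrt k\,Q},\qquad K=kQ-\sqrt k\,(x-t)h_kh_{k-1}.$$

Also $Q\ge\max(h_k^2,h_{k-1}^2)\sin^2\theta$ and $\sqrt k\sin\theta=\pi/\ell$. It follows that

$$\Big|\frac\ell\pi\,\alpha'(x)-1\Big|\le\frac{4\sqrt k\,|x-t|}{D}.$$

The right-hand side tends to zero for $|x-t|=\mathcal O(\ell)$. Thus, for each fixed $j$, the $j$-th point of $Z_t$ after $z_0=t$ is $z_j=t+j\ell(1+o(1))$. In particular $4k-z_j^2\sim D$, and eq.(13) gives $1/K(z_j)\sim\ell\varphi(z_j)$.

Passing to a subsequence, assume $t\ell\to c\in[0,\infty]$. If $c=0$, apply eq.(9) to $G$ at $z=t$. It gives $\Phi(-t)\le U_k(t)\le\Phi(-t)+1/K(t)$. Hence $U_k(t)\sim\varphi(t)/t$, as claimed.

If $c>0$, fix $M\ge1$ and apply eq.(9) to $G$ at $z=z_M$:

$$0\le U_k(t)-\sum_{j=0}^M\frac1{K(z_j)}\le\Phi(-z_M)\le\frac{\varphi(z_M)}t.$$

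After division by $\ell\varphi(t)$, the sum tends to $1+\sum_{j=1}^Me^{-jc}$, and the right-hand side tends to $e^{-Mc}/c$. Letting $M\to\infty$ gives $U_k(t)/(\ell\varphi(t))\to1/(1-e^{-c})$. □
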